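# Support Recovery with Gaussian Sparse CCA at Growing Rank: Sample Sizes Below the Sparsity and the Price of Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the joint support of the canonical directions in Gaussian sparse Canonical Correlation Analysis (CCA) when the rank $r$ may grow. Each view has $p$ variables and a well-conditioned covariance matrix, and the nonzero canonical correlations are bounded below. At most $s$ variables per view are relevant, each with signal at least $\tau$, where $\tau^2\le r/s$. Put $F(d)=\sqrt r/\tau^2+\min\{d,\sqrt d/\tau^2\}$.

With known marginal covariances, the minimax sample size is $F(s)$ up to logarithmic factors. This can be as small as $\sqrt s$, far below what estimation requires. With unknown covariances and $\tau\le s^{-\delta}$ for a fixed $\delta>0$, it is $s+F(s)$ up to logarithmic factors. The nuisance parameters can therefore cost a power of the sparsity.

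Polynomial time methods attain $F(s^2\wedge p)$ and $s+F(s^2\wedge p)$, respectively, up to logarithmic factors. The second method estimates no precision matrix. A matching lower bound for low degree polynomials gives evidence that these two rates are optimal. All lower bounds assume that the constant defining the model is sufficiently large.

## I. Introduction

CCA describes the linear dependence between two sets of measurements taken on the same subjects. In high dimensional applications, the list of variables that take part in this dependence is often of more interest than their weights.

Suppose we observe $n$ independent copies of a centered Gaussian vector $(X,Y)\in\mathbb R^p\times\mathbb R^p$, with marginal covariances $\Sigma_x,\Sigma_y$ and cross-covariance $\Sigma_{xy}$. One can write [22]
$$
\Sigma_{xy}=\Sigma_xU\Lambda V^T\Sigma_y,\qquad U^T\Sigma_xU=V^T\Sigma_yV=I, \tag{1}
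$$
where the diagonal matrix $\Lambda$ holds the nonzero canonical correlations. The goal is to recover the sets $D(U)$ and $D(V)$ of nonzero rows of $U$ and $V$.

Estimation of sparse $U$ and $V$ is well understood [2], [3], [4]. A central finding of [2] is that ignorance of $\Sigma_x$ and $\Sigma_y$ does not change the minimax estimation rate.

Laha and Mukherjee [1] initiated the systematic study of support recovery. Up to logarithms, and for $p\gtrsim n$, they found it easy when $s\lesssim\sqrt n$, conjecturally hard when $\sqrt n\ll s\ll n$, and impossible when $s\gg n$. Their procedures first estimate the directions, and they need the precision matrices or accurate estimates of them. Their evidence of hardness comes from the detection problem. Later work treats support recovery under an irrepresentability type condition [5], decaying signals [6], and dense rank one signals [7].

The eigengap assumption in [1] keeps the rank bounded. The joint support is identifiable without any eigengap, however, and two large sets of variables may be linked through many directions. We determine the limits of support recovery when the rank is allowed to grow. Recovery then separates from both estimation and detection, and the nuisance parameters change the rate.

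### A. Summary of Main Results

Let $\tau$ be a lower bound on the norms of the nonzero rows of $U$ and $V$. Define
$$
H(d)=\min\Big\{d,\frac{\sqrt d}{\tau^2}\Big\},\qquad F(d)=\frac{\sqrt r}{\tau^2}+H(d),\qquad \bar p=s^2\wedge p .
$$
For the Gaussian model of Section II, the sample sizes are as follows, up to logarithmic factors.

| | Any estimator | Polynomial time |
|---|---|---|
| $\Sigma_x,\Sigma_y$ known | $F(s)$ | $F(\bar p)$ |
| $\Sigma_x,\Sigma_y$ unknown | $s+F(s)$ | $s+F(\bar p)$ |

All four upper bounds hold throughout the parameter range. Necessity of the additive $s$ is proved up to logarithms when $\tau\le s^{-\delta}$, and up to $s^{o(1)}$ whenever $\tau\to0$. Necessity of $H(\bar p)$ is proved for low degree polynomials. This is evidence, not proof, about general polynomial time algorithms.

The table is easiest to read when the signal is evenly spread, that is, $\tau^2=r/s$. Then
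$$
F(s)\asymp\min\Big\{s,\frac{s^{3/2}}r\Big\},\qquad F(\bar p)\asymp\min\Big\{\frac{s^2}r,\frac{s\sqrt p}r,p\Big\}. \tag{2}
$$
At $r=1$ this gives the regimes of [1], up to logarithms. Larger ranks produce three new effects.

**1) Recovery without estimation.** With known covariances and $r$ well above $\sqrt s$, the supports can be found from $n\ll s$ observations. At these sample sizes, no estimator of $\Sigma_{xy}$ improves appreciably on zero in worst case relative Frobenius risk.

**2) A polynomial price for nuisance parameters.** With unknown covariances and $r\le s^{1-\delta}$, about $s$ observations are necessary. If also $r\ge\sqrt p$, a polynomial time method attains this limit, so the hard regime disappears.

**3) Detection is easier than recovery.** When about $s$ variables are relevant, dependence can be detected from $O(p/r)$ observations. For $s>\sqrt p$, this is below the low degree threshold for recovery by the factor $\min\{r,s/\sqrt p\}$. The possibility of such a separation was raised in [1].

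For example, take $s=p^{0.9}$ and $r=p^{0.8}$. Detection is possible with $p^{0.2}$ observations. With known covariances, recovery takes $p^{0.55}$, and $p^{0.6}$ suffice in polynomial time. With unknown covariances, every method needs about $p^{0.9}$.

### B. Notation

We write $A_i$ for the $i$-th row of a matrix $A$, $A_S$ for its rows in $S$, and $A_{ST}$ for a submatrix. The set of nonzero rows is $D(A)$, the $j$-th largest singular value is $\sigma_j(A)$, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. Constants $C,c$ are absolute, while $C_B,c_B$ depend only on $B$. They may change between occurrences. We put $\ell=\log(2p/\tau)$.

## II. Mathematical Formalism

Throughout, $B>1$, $1\le r\le s\le p$, and $0<\tau^2\le r/s$.

**Definition 1.** The class $\mathcal P(r,s,\tau,B)$ consists of the laws of $(X,Y)$ satisfying:

- **A1.** $(X,Y)$ is centered Gaussian.
- **A2.** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/B,B]$.
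- **A3.** $\Sigma_{xy}$ has rank $r_0\le r$, and each nonzero canonical correlation is at least $1/B$.
- **A4.** $|D(U)|\le s$ and $|D(V)|\le s$.
- **A5.** Each nonzero row of $U$ and of $V$ has Euclidean norm at least $\tau$.

We assume no eigengap, and no structure on the covariances beyond A2. The row norms do not depend on the choice of $U,V$ in (1). For bounded rank, $\tau$ is equivalent to the minimal signal strength of [1]. Since $|D(U)|\tau^2\le\|U\|_F^2\le Br$, the restriction $\tau^2\le r/s$ says, up to a constant, that supports of size $s$ can occur.

We use the matrix
$$
\Theta=\Sigma_x^{-1}\Sigma_{xy}\Sigma_y^{-1}=U\Lambda V^T .
$$
Its nonzero rows and columns are indexed by $D(U)$ and $D(V)$. Each has norm at least $\tau_0=B^{-3/2}\tau$.

An estimator *succeeds* if it returns both supports exactly. Estimators may use $r,s,\tau,B$.

## III. Main Results

We start with a method that needs no knowledge of the covariances. Its guarantee raises three questions, which the remaining subsections answer.

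### A. A General Method for Unknown Covariances

By symmetry it suffices to treat $D(U)$. Let $Z$ be either $Y$ or a linear compression of $Y$. For $S\subset[p]$, consider the partial covariance
$$
R^S=\operatorname{Cov}(X,Z\mid X_S).
$$
It vanishes when $S\supset D(U)$. Our method needs only the norms of its rows, which are easier to estimate than the rows themselves.

Take a block of $2m$ observations, with $m\ge|S|$. Regress $X$ and $Z$ on $X_S$ by least squares, and let $\widehat R$ be the cross-product of the residuals divided by $2m-|S|$. A second block gives an independent copy $\widehat R'$. For $i\notin S$, define two scores:

- The *full score* is $\langle\widehat R_i,\widehat R_i'\rangle$.
- The *truncated score*, used only with $Z=Y$, is the sum of the $s$ largest squared entries of $\widehat R_i$.

**Algorithm 1 (AddPrune).** The inputs are a response $Z$, a type of score, and a level $\eta=c_B\tau^2$.

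1. Set $S=\emptyset$.
2. *Add.* Repeat $\lceil C_B\ell\rceil$ times, each time on fresh blocks: score every $i\notin S$ given $S$, and add the $s$ highest scoring indices to $S$ (all of them, if fewer remain).
3. *Prune.* On fresh blocks, score each $i\in S$ given $S\setminus\{i\}$. Return the indices whose score exceeds $\eta$.

When enough data are available, we first replace $Y$ by $Z=\widehat V^TY$. Here $\widehat V$ consists of at most $r$ right singular vectors of a submatrix of the sample cross-covariance. Appendix B specifies the submatrix.

**Theorem 1.** *There is a constant $C_B$ such that the following hold for estimators that are not given $\Sigma_x$ or $\Sigma_y$.*

*A. If $n\ge C_B\ell^2\{s+F(\bar p)\}$, a polynomial time estimator succeeds with probability at least $1-1/p$, uniformly over $\mathcal P(r,s,\tau,B)$.*

*B. If $n\ge C_B\ell^2\{s+F(s)\}$, the same holds for an estimator that uses exhaustive search.*

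*Main idea behind the proof.* Each round removes a constant fraction of the dependence that $X_S$ leaves unexplained. While a relevant variable is missing, the unexplained part is at least of order $\tau^2$, so $O(\ell)$ rounds suffice. The noise in a full score grows only like the square root of the dimension of $Z$.

**Remark 1.** Forward selection for several responses, and its geometric convergence, are classical [9], [10]. So is estimating a squared norm by inner products of independent observations; see, for example, [11]. Convex methods for row support recovery in multivariate regression were analyzed in [8]. Theorem 1 removes the precision matrix and eigengap assumptions of [1]. It loses logarithmic factors, so it does not imply the finer result of [1] for $\sqrt{n/\log p}\lesssim s\lesssim\sqrt n$.

Algorithm 1 regresses on at least $s$ variables, so it cannot run when $n<s$.

**Question 1.** Can the supports be recovered from fewer observations than there are relevant variables?

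**Question 2.** If so, how few suffice, and must the covariances be known?

**Question 3.** Is the gap between $F(s)$ and $F(\bar p)$ intrinsic to efficient computation?

### B. Known Covariances: Answer to Question 1

The vectors $\Sigma_x^{-1}X$ and $\Sigma_y^{-1}Y$ have cross-covariance $\Theta$. Let $\widehat\Theta,\widehat\Theta'$ be their sample cross-covariances on two halves of the data, and put
$$
W(S,T)=\langle\widehat\Theta_{ST},\widehat\Theta'_{ST}\rangle .
$$
The *row estimator* selects $i$ when $W(\{i\},[p])>\tau_0^2/4$, and treats columns in the same way. The *scan estimator* is
$$
(\widehat S,\widehat T)\in\operatorname*{argmax}_{|S|,|T|\le s}\Big\{W(S,T)-\frac{\tau_0^2}8\,(|S|+|T|)\Big\}. \tag{3}
$$

**Theorem 2.** *Suppose $\Sigma_x$ and $\Sigma_y$ are known.*

*A. If $n\ge C_B\ell^2F(\bar p)$, a polynomial time estimator succeeds with probability at least $1-1/p$, uniformly over $\mathcal P(r,s,\tau,B)$.*

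*B. If $n\ge C_B\ell^2F(s)$, the same holds for an estimator that uses exhaustive search.*

*Main idea behind the proof.* When $n\ll s$, the matrix $\widehat\Theta$ is mostly noise even on the true support. Nevertheless, $W(S,T)$ is unbiased for $\|\Theta_{ST}\|_F^2$. A candidate with $k$ wrong indices loses order $k\tau^2$ in the expected objective. Uniformly over such candidates, it gains only $O(k\ell\sqrt s/n)$ from noise.

**Remark 2.** Support recovery with fewer measurements than nonzero coordinates is known in multiple measurement vector models with many independent random signals [13], [14]. Here $\Theta$ is an arbitrary deterministic matrix, and both of its supports are unknown. Criterion (3) is a quadratic analogue of the scan used in submatrix localization [12].

### C. Information Theoretic Lower Bounds: Answer to Question 2

**Theorem 3.** *There are absolute constants $B_0,s_0,c>0$ with the following property. Let $B\ge B_0$ and $s\ge s_0$. In each case below, every estimator fails with probability at least $1/4$ under some law in $\mathcal P(r,s,\tau,B)$.*

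*A. $n\le cF(s)$. This holds even if the covariances are known.*

*B. The covariances are unknown, and $n\le c\,s^{1-2/k}/k^2$ for an integer $k$ satisfying $3\le k\le\log s$ and $\tau\le10^{-k}$.*

Let $n^*_{\rm known}$ and $n^*_{\rm unknown}$ be the smallest sample sizes that allow success probability $9/10$ over the class.

**Corollary 1.** *Let $B\ge B_0$ and $s\ge s_0$. Then*
$$
cF(s)\le n^*_{\rm known}\le C_B\ell^2F(s).
$$
*If $\tau\le s^{-\delta}$ for a fixed $\delta\in(0,1]$, and $s$ is large in terms of $\delta$, then*
$$
c_\delta\,\frac{s+F(s)}{\log^2s}\le n^*_{\rm unknown}\le C_B\ell^2\{s+F(s)\}.
$$
*Along any sequence with $s\to\infty$ and $\tau\to0$, we have $n^*_{\rm unknown}\ge s^{1-o(1)}$.*

*Proof.* Combine Theorems 1–3. For the second claim, take $k=\lfloor\delta\log_{10}s\rfloor$, so that $s^{-2/k}\ge10^{-4/\delta}$. For the third, let $k\to\infty$ slowly. ∎

*Main idea behind the proof of Theorem 3.* Comparing fixed pairs of parameters is wasteful at large rank. In part A we average over all loadings on a given support. The resulting mixture is much closer to independence than any of its components.

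In part B, one coordinate of $X$ is joined to one coordinate of $Y$ by a chain of $k$ latent links, hidden inside $\Sigma_x$. The sign of the chain determines whether that coordinate of $X$ is relevant. In the population, each link weakens the effect of this sign by only a constant factor. In the posterior distribution, each link weakens it by a factor of order $\sqrt{nk/s}$.

**Remark 3.** A related contrast is known for estimating explained variance in dense regression. About $\sqrt d$ observations suffice in dimension $d$ when the design covariance is known, while an unknown covariance can require nearly $d$ [15], [16]. That contrast motivated part B. The latent chain, and the contraction argument used to analyze it, are developed in Appendix D.

### D. Computational Limits and Low Degree Polynomials: Answer to Question 3

The next result shows why we study recovery directly.

**Proposition 1.** *Let $B\ge B_0$ and $s\ge s_0$.*

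*A. Even if the supports and marginal covariances are known, every estimator $\widehat\Sigma_{xy}$ satisfies*
$$
\mathbb E\|\widehat\Sigma_{xy}-\Sigma_{xy}\|_F^2\ge\Big(1-\frac{Cn}s-\frac C{s\tau^2}\Big)\|\Sigma_{xy}\|_F^2
$$
*under some law in $\mathcal P(r,s,\tau,B)$ with $\Sigma_{xy}\ne0$.*

*B. If $n\ge C_Bp/(s\tau^2)$, a polynomial time test distinguishes, within this class, $\Sigma_{xy}=0$ from $|D(U)|\ge s/4$. Both error probabilities are at most $1/10$.*

Part A shows that Theorem 2 recovers supports where estimation is impossible. Part B shows that hardness of detection cannot in general give the term $H(\bar p)$. We therefore use the low degree estimation framework of Schramm and Wein [17], who established a similar separation for planted submatrices.

**Theorem 4.** *Let $B\ge B_0$, $s\ge s_0$, and $1\le D_n\le cs/\log p$. There is a prior on $\mathcal P(r,s,\tau,B)$, under which $\Sigma_x=\Sigma_y$ is a fixed multiple of the identity, with the following property. For $\chi=1\{1\in D(U)\}$, we have $\operatorname{Var}(\chi)\asymp s/p$, and every polynomial $f$ of degree at most $D_n$ in the observations satisfies*
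$$
\mathbb E(f-\chi)^2\ge\Big\{1-\frac{(2D_n)^Cn}{H(\bar p)}-\frac1p\Big\}\operatorname{Var}(\chi).
$$

Thus, if $n$ is below $H(\bar p)$ by a power of $p$, polynomials of degree up to a small power of $p$ (within the stated range) do asymptotically no better than a constant. The other terms in the polynomial time column of the table are covered by Theorem 3.

*Main idea behind the proof.* We reduce the cumulant bound of [17] to a sum over connected multigraphs whose edges are colored by canonical directions. Each color contributes a factor of the rank. Each color must also contain a cycle, which reduces the possible number of vertices. Balancing these effects gives $H(\bar p)$.

## IV. Discussion

For known covariances, we have determined the sample complexity of joint support recovery at every rank, up to logarithms. For unknown covariances we have done so when $\tau$ is polynomially small.

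If $\tau$ stays bounded away from zero, which forces $r\asymp s$, our bounds for unknown covariances do not match. The exponent may then depend on $\tau$ and $B$. We also leave open the exact logarithmic factors, unequal dimensions and sparsities, and non-Gaussian data.

## Appendix A. Proof Preliminaries

### A. Standard Facts

**Fact 1** ([18]). Let $(\xi,\zeta)\in\mathbb R^a\times\mathbb R^b$ be centered Gaussian, with marginal covariances at most $BI$ and cross-covariance $R$. Let $\widehat R$ be the sample cross-covariance of $m$ copies. For $t\ge1$ and a fixed matrix $A$, each of the following holds with probability at least $1-2e^{-t}$:
$$
|\langle A,\widehat R-R\rangle|\le C_B\big(\|A\|_F\sqrt{t/m}+\|A\|_{op}\,t/m\big), \tag{4}
$$
$$
\|\widehat R-R\|_{op}\le C_B\sqrt{(a+b+t)/m}\quad\text{if }m\ge a+b+t. \tag{5}
$$
For $a\le m$, the singular values of an $m\times a$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. For independent signs, the same holds with $C\sqrt a+u$ and $1-2e^{-cu^2}$.

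**Fact 2** ([19], [20]). Call $\mu$ *$\alpha$-log-concave* if it has density $e^{-\Phi}$ on a convex set, with $\Phi-\alpha\|\cdot\|^2/2$ convex. Its marginals are then $\alpha$-log-concave. Every $L$-Lipschitz function $f$ satisfies
$$
\mathbb E_\mu e^{f-\mathbb E_\mu f}\le e^{L^2/(2\alpha)}. \tag{6}
$$
For any probability measure $\pi$, the quadratic Wasserstein distance satisfies
$$
W_2^2(\pi,\mu)\le\frac2\alpha\,KL(\pi\mid\mu)\le\frac1{\alpha^2}\,\mathbb E_\pi\Big\|\nabla\log\frac{d\pi}{d\mu}\Big\|^2 . \tag{7}
$$

**Fact 3.** Let $P_\Theta$ be the law of $n$ observations with identity marginal covariances and cross-covariance $\Theta$. If $\|\Theta\|_{op},\|\Theta'\|_{op}<1$, Gaussian integration gives
$$
\int\frac{dP_\Theta\,dP_{\Theta'}}{dP_0}=\det(I-\Theta\Theta'^T)^{-n}. \tag{8}
$$

**Fact 4.** For $0<c\le1$, multiplying the data by $c$ maps $\mathcal P(r,s,c\tau,C)$ into $\mathcal P(r,s,\tau,C/c^2)$. For the lower bounds, it therefore suffices to construct laws in $\mathcal P(r,s,c\tau,C)$ with absolute constants $c,C$.

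### B. Estimating a Squared Norm

The following lemma allows the dimensions to exceed the sample size.

**Lemma 1.** *Let $(\xi,\zeta)$ be centered Gaussian with cross-covariance $R$, where $\dim\xi\le a$, $\dim\zeta\le b$, and $a\le b$. Suppose $B^{-1}I\preceq\operatorname{Cov}(\xi)\preceq BI$ and $\operatorname{Cov}(\zeta)\preceq BI$. Let $\widehat R,\widehat R'$ be independent sample cross-covariances of $m$ copies each. If $\lambda\ge1$ and $\epsilon=\lambda\sqrt b/m\le1$, then with probability at least $1-Ce^{-a\lambda}$,*
$$
\big|\langle\widehat R,\widehat R'\rangle-\|R\|_F^2\big|\le\tfrac12\|R\|_F^2+C_Ba\epsilon .
$$

*Proof.* Put $t=a\lambda$ and $x=t/m$. Then $a\le t\le am$, and
$$
\max\big\{x,\ x^2,\ xb/m,\ \sqrt{xab/m}\big\}\le a\epsilon. \tag{9}
$$
Write $\xi=\operatorname{Cov}(\xi)^{1/2}g$ and $\zeta=M^Tg+e$, where $g$ is standard Gaussian and independent of $e$. Then $\|M\|_F\le\sqrt B\|R\|_F$ and $\|M\|_{op}\le\sqrt B$.

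Let $G$, $E$, and $Z=GM+E$ be the data matrices of $g,e,\zeta$ in the first sample. By Gaussian concentration, with probability at least $1-Ce^{-t}$,
$$
\|G\|_{op}^2\le C(m+t),\qquad\|G\|_F^2\le Cam,\qquad\|Z\|_{op}^2\le C_B(m+b+t),
$$
$$
\|GM\|_F\le C_B(\sqrt m\|R\|_F+\sqrt t),\qquad\|G^TE\|_F\le C_B(\sqrt b\|G\|_F+\sqrt t\|G\|_{op}).
$$
The last bound is obtained conditionally on $G$. Since $m\widehat R=\operatorname{Cov}(\xi)^{1/2}G^TZ$,
$$
\|\widehat R\|_F\le C_B\big\{\sqrt{1+x}\,(\|R\|_F+\sqrt x)+\sqrt{ab/m}\big\},\qquad\|\widehat R\|_{op}\le C_B(1+x+b/m).
$$
Now
$$
\langle\widehat R,\widehat R'\rangle-\|R\|_F^2=\langle\widehat R,\widehat R'-R\rangle+\langle R,\widehat R-R\rangle .
$$
Apply (4) to both terms, conditioning on the first sample for the first term, and use $\|R\|_{op}\le B$. By (9), the sum is at most $C_B(\sqrt{a\epsilon}\,\|R\|_F+a\epsilon)$ in absolute value. The arithmetic–geometric mean inequality completes the proof. ∎

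## Appendix B. Proof of Theorem 1

We use $O_B(\ell)$ blocks of $2m$ observations, so $m\ge c_Bn/\ell$. The hypotheses give $m\ge C_Bs\ell$, so every conditioning set has size at most $m$.

There are $O_B(p^2\ell)$ concentration events below. Taking their tail parameters to be a large multiple of $\ell$ makes the total failure probability at most $1/p$. We work on their intersection.

### A. Population Identities

Let $Z=Y$, or $Z=\widehat V^TY$ for a fixed $\widehat V$ with orthonormal columns. Put
$$
q=\dim Z,\qquad D=D(U),\qquad \Gamma=\Sigma_x^{-1}\operatorname{Cov}(X,Z).
$$
Then $D(\Gamma)\subset D$. Define
$$
\mathcal E(S)=\min_{D(A)\subset S}\|\Sigma_x^{1/2}(\Gamma-A)\|_F^2,
$$
and let $\Gamma^S$ be the minimizer. We have $\mathcal E(\emptyset)\le Bp$ and
$$
R^S=\Sigma_x(\Gamma-\Gamma^S)=\operatorname{Cov}(X\mid X_S)\,\Gamma. \tag{10}
$$
For all $S,J\subset[p]$,
$$
\|\Gamma_{D\setminus S}\|_F^2\le B\,\mathcal E(S),\qquad\mathcal E(S)\le B\|R^S_{D\setminus S}\|_F^2,\qquad\mathcal E(S\cup J)\le\mathcal E(S)-\frac{\|R^S_J\|_F^2}B. \tag{11}
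$$
The first inequality follows from $\|\Gamma-\Gamma^S\|_F^2\le B\mathcal E(S)$. For the second, write $\mathcal E(S)=\langle\Gamma-\Gamma^S,R^S\rangle$. Only rows in $D\setminus S$ contribute, and Cauchy–Schwarz applies. For the third, add $R^S_J/B$ to the rows $J$ of $\Gamma^S$ and expand the square.

### B. Accuracy of the Scores

Put $K=2B^4$ and let $0<\eta\le1$. We claim that each computed score $h_i$ satisfies
$$
K^{-1}\|R^S_i\|^2-\eta\le h_i\le K\|R_i^S\|^2+\eta, \tag{12}
$$
provided $m\ge C_B\ell\sqrt q/\eta$ for full scores, or $m\ge C_B\ell s/\eta$ for truncated scores.

The conditioning set is independent of the current blocks. Condition on the observed values of $X_S$, and rotate the orthogonal complement of their column span. This shows that $\widehat R$ is distributed as the sample cross-covariance of $2m-|S|\ge m$ independent copies of the population residuals. The residual variance of $X_i$ lies in $[1/B,B]$. Lemma 1 with $a=1$ gives (12) for full scores.

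For truncated scores, (10) gives $R_i^S=w^T\Sigma_y$ with $w$ supported on $D(V)$. Its entries in $D(V)$ have norm at least $\|w\|/B\ge\|R_i^S\|/B^2$. By (4), every entry is estimated within $\sqrt{\eta/(2s)}$. This gives (12).

### C. Analysis of AddPrune

**Lemma 2.** *Suppose (12) holds, with $\eta\ge c_B\min\{\tau^2,1/s\}$. The set produced by the Add step satisfies $\mathcal E(S)\le4BKs\eta$. If, in addition, $\|\Gamma_i\|^2\ge8B^2K\eta$ for all $i\in D$, then AddPrune returns $D$.*

*Proof.* In a given round, put $k=|D\setminus S|$, and let $J$ contain the $k$ highest scoring indices. All of them are added. By (11) and (12),
$$
K\|R_J^S\|_F^2+k\eta\ge\sum_{i\in J}h_i\ge\sum_{i\in D\setminus S}h_i\ge\frac{\mathcal E(S)}{BK}-k\eta .
$$
If $\mathcal E(S)>4BKk\eta$, the round therefore multiplies $\mathcal E$ by at most $1-1/(2B^2K^2)$. This inequality also forces $k\ge1$, and hence $\mathcal E(S)>\eta$. It can hold for at most $C_B\ell$ consecutive rounds.

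At some round, then, $\mathcal E(S)\le4BKk\eta$. Since $\mathcal E$ never increases, the first claim follows.

Under the additional assumption, (11) gives $\mathcal E(S)\ge8BKk\eta$ at that round, so $k=0$. Thus the final set contains $D$. For $i$ in this set, (10) gives
$$
R_i^{S\setminus\{i\}}=\operatorname{Var}(X_i\mid X_{S\setminus\{i\}})\,\Gamma_i .
$$
The pruning score is at most $\eta$ if $i\notin D$, and at least $7\eta$ if $i\in D$. ∎

For $Z=Y$, we have $\Gamma=U\Lambda V^T\Sigma_y$, whose rows in $D$ have norm at least $\tau_0$. Taking $\eta=c_B\tau^2$ and the better of the two scores proves success when
$$
n\ge C_B\ell^2\big(s+\sqrt{\bar p}/\tau^2\big). \tag{13}
$$

### D. Compressing the Response

Put $\sigma_*=1/(2B^2)$. Call $(S,T)$ *adequate* if $\sigma_{r_0}((\Sigma_{xy})_{ST})\ge\sigma_*$. If $r_0=0$, every pair is adequate.

Suppose an adequate pair is available and $m\ge C_B(|S|+|T|+\ell)$. By (5), a fresh block estimates $(\Sigma_{xy})_{ST}$ within $\sigma_*/4$ in operator norm. Let $\widehat V$ consist of the right singular vectors of this estimate whose singular values exceed $\sigma_*/2$, padded with zero rows.

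There are exactly $r_0$ such vectors. If there are none, we return the empty set. Otherwise $\sigma_{r_0}(\Sigma_{xy}\widehat V)\ge\sigma_*/2$. Write
$$
\Sigma_{xy}\widehat V=\Sigma_xUM,\qquad M=\Lambda V^T\Sigma_y\widehat V .
$$
Since $\|\Sigma_xU\|_{op}\le\sqrt B$, the square matrix $M$ has smallest singular value at least $c_B$. For $Z=\widehat V^TY$ we have $\Gamma=UM$, so its rows in $D$ have norm at least $c_B\tau$. Since $q\le r$, AddPrune with full scores succeeds when $m\ge C_B\ell(s+\sqrt r/\tau^2)$.

There are three ways to obtain an adequate pair.

*1) All variables.* If $S\supset D(U)$ and $T\supset D(V)$, then $U_S^T(\Sigma_{xy})_{ST}V_T=\Lambda$. Hence $\sigma_{r_0}((\Sigma_{xy})_{ST})\ge2\sigma_*$. In particular, $S=T=[p]$ is adequate, and can be used when $m\ge C_B(p+\ell)$.

*2) Forward selection.* If $m\ge C_B\ell s^2$, run the Add step with truncated scores on each view. Then (12) holds with $\eta=1/(64B^4Ks)$. Lemma 2 gives sets $S,T$ of size at most $C_Bs\ell$, each with $\mathcal E\le1/(16B^3)$.

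Let $A=\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}$. Let $P$ project onto the span of the columns $S$ of $\Sigma_x^{1/2}$, and let $Q$ project onto the span of the columns $T$ of $\Sigma_y^{1/2}$. Since $\mathcal E(S)=\|(I-P)A\Sigma_y^{1/2}\|_F^2$, and similarly for $T$,
$$
\|A-PAQ\|_{op}\le\|(I-P)A\|_{op}+\|A(I-Q)\|_{op}\le\frac1{2B}.
$$
Thus $\sigma_{r_0}(PAQ)\ge1/(2B)$. The nonzero singular values of $PAQ$ are the canonical correlations of $(X_S,Y_T)$. By A2, the pair is adequate.

*3) Exhaustive search.* If $m\ge C_Bs\ell$, then (5) and a union bound show that one block estimates every $s\times s$ submatrix of $\Sigma_{xy}$ within $\sigma_*/4$. Choose an estimated submatrix with the largest number of singular values above $3\sigma_*/2$. This number is at most $r_0$, and a pair containing the true supports attains $r_0$. The chosen pair is therefore adequate.

The first two methods run in polynomial time and give success when $n\ge C_B\ell^2(\bar p+\sqrt r/\tau^2)$. Together with (13), this proves part A. The third method proves part B. ∎

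## Appendix C. Proof of Theorem 2

Let $m=\lfloor n/2\rfloor$, and let $\lambda$ be a large multiple of $\ell$. All subvectors of $\Sigma_x^{-1}X$ and $\Sigma_y^{-1}Y$ satisfy the covariance assumptions of Lemma 1.

**Part A.** Unless $\bar p=p$ and $H(\bar p)=\sqrt p/\tau^2$, we have $H(\bar p)\ge s$, and Theorem 1 applies. In the remaining case, apply Lemma 1 with $a=1$ and $b=p$ to every row and column. Its additive error is below $\tau_0^2/8$, so the row estimator succeeds.

**Part B.** If $H(s)=s$, use Theorem 1. Otherwise $\epsilon=2\lambda\sqrt s/m$ is at most a sufficiently small multiple of $\tau_0^2$.

Write $S_0=D(U)$ and $T_0=D(V)$. For a candidate $(S,T)$, put $S^+=S\setminus S_0$ and $S^-=S_0\setminus S$, and define $T^\pm$ likewise. Let $k^\pm=|S^\pm|+|T^\pm|$ and $k=k^++k^-$. Then
$$
W(S,T)-W(S_0,T_0)=W(S^+,T)+W(S\cap S_0,T^+)-W(S^-,T_0)-W(S\cap S_0,T^-).
$$
Each rectangle has one side of size at most $k\le4s$, and both sides have size at most $s$. Apply Lemma 1 with $a=k$ and $b=4s$, transposing if necessary. There are at most $(2p)^k$ candidates for each $k$. All these bounds therefore hold simultaneously, except with probability at most
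$$
C\sum_{k\ge1}(2pe^{-\lambda})^k\le1/p .
$$

The matrix $\Theta$ vanishes on the first two rectangles. The last two contain all its nonzero entries in the rows $S^-$ and the columns $T^-$. Their total squared mass is at least $\tau_0^2k^-/2$. Hence
$$
W(S,T)-W(S_0,T_0)\le-\tau_0^2k^-/4+C_Bk\epsilon .
$$
The penalty in (3) changes by $\tau_0^2(k^+-k^-)/8$. The objective at $(S,T)$, minus its value at the truth, is thus at most $-\tau_0^2k/8+C_Bk\epsilon$. This is negative for $k\ge1$. ∎

## Appendix D. Proof of Theorem 3

We use Fact 4 throughout. Coordinates that are not specified are independent standard Gaussians.

### A. The Term $\sqrt r/\tau^2$

Let $r'=\lceil r/2\rceil$, and take identity marginal covariances. Set
$$
\operatorname{Cov}(X_{[r']},Y_{[r']})=I/2,\qquad\operatorname{Cov}(X_{r'+1},Y_{[r']})=\theta^T/2 .
$$
Compare $\theta=0$ with $\theta$ uniform on $\{\pm\tau/\sqrt{r'}\}^{r'}$. The nonzero canonical correlations lie in $[1/2,1/\sqrt2]$, and all nonzero rows of $U,V$ have norm at least $\tau/\sqrt2$. The index $r'+1$ belongs to $D(U)$ only under the second hypothesis.

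The vector $(2Y_{[r']}-X_{[r']})/\sqrt3$ is standard Gaussian and independent of $X_{[r']}$. Its covariance with $X_{r'+1}$ is $\theta/\sqrt3$. By (8), the second moment of the likelihood ratio is
$$
\mathbb E(1-\theta^T\theta'/3)^{-n}\le\mathbb E\exp(n|\theta^T\theta'|/2),
$$
where $\theta'$ is an independent copy. The variable $\theta^T\theta'$ is sub-Gaussian with variance proxy $\tau^4/r'$. For $n\le c\sqrt r/\tau^2$, the second moment is at most $2$. The total variation distance is then at most $1/2$, so the worst case error probability is at least $1/4$.

### B. The Term $H(s)$

Put $m=\lfloor s/2\rfloor$ and
$$
r_1=\lceil c_1s\tau^2\rceil, \tag{14}
$$
where $c_1$ is a small absolute constant. For $s\ge s_0$, we have $r_1\le\min\{r,m/16\}$. Also $r_1\le1+s\tau^2$.

**The prior.** Let $\gamma$ be the law of an $m\times r_1$ matrix with independent $N(0,1/m)$ entries. Let $\mu$ be $\gamma$ conditioned on operator norm at most $2$. This measure is $m$-log-concave. Let $\nu$ be $\gamma$ conditioned on two events:

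- all singular values lie in $[1/4,2]$;
- every squared row norm is at least $c_2r_1/m$.

For a small absolute $c_2$, independence of the rows gives the second event probability at least $e^{-m/100}$. By Fact 1, the first fails with probability at most $2e^{-m/8}$. Hence
$$
\max\Big\{\frac{d\nu}{d\gamma},\frac{d\nu}{d\mu}\Big\}\le2e^{m/100}. \tag{15}
$$

Choose $S$ uniformly among the $2^m$ sets containing exactly one index from each pair $\{2j-1,2j\}$, $j\le m$. Draw $G,K$ independently from $\nu$. Take identity marginal covariances, and let the cross-covariance equal $GK^T/8$ on $S\times[m]$ and zero elsewhere.

The canonical correlations lie in $[1/128,1/2]$. The nonzero rows of $U$ have the same norms as those of $G(G^TG)^{-1/2}$, so their squared norms are at least $c_2r_1/(4m)\ge c\tau^2$. The same holds for $V$. These laws belong to $\mathcal P(r,s,c\tau,C)$, and $D(U)=S$.

**The divergence.** Let $\bar P_S$ be the law of the data given $S$. By Jensen's inequality and (8),
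$$
KL(\bar P_S\mid P_0)\le\log\mathbb E\det(I-NG)^{-n},\qquad N=K^TK'G'^T/64,
$$
where primes denote independent copies.

Fix $K,K',G'$, and put $g(G)=\log\det(I-NG)$. On the support of $\mu$, we have $\|NG\|_{op}\le1/4$. Thus $g$ has Lipschitz constant at most $\frac43\|N\|_F$, which is at most $L:=\|K^TK'\|_F$.

The measure $\mu$ is invariant under sign changes of individual columns of $G$, and $\det(I-NG)$ is affine in each column. Averaging over these signs gives $\mathbb E_\mu e^g=1$. Applying (6) to $g$ therefore gives $-\mathbb E_\mu g\le L^2/(2m)$. Applying it to $-ng$ gives
$$
\mathbb E_\mu e^{-ng}\le\exp\Big(\frac{(n+n^2)L^2}{2m}\Big)\le\exp(n^2L^2/m).
$$
If $n\le m/4$, Gaussian integration over $K$ gives
$$
\mathbb E_\gamma\exp\big(n^2\|K^TK'\|_F^2/m\big)\le(1-8n^2/m^2)^{-r_1^2/2}\le\exp(8n^2r_1^2/m^2).
$$
Using (15) once for $G$ and once for $K$, we obtain
$$
KL(\bar P_S\mid P_0)\le\log4+m/50+8n^2r_1^2/m^2 .
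$$

This also bounds the mutual information between $S$ and the data. If $n\le cH(s)$ with $c$ small, then $n\le m/4$ and the last term is at most $m/50$. Fano's inequality gives error probability at least $1/2$. Together with the preceding subsection, this proves part A.

### C. A Contraction Lemma

Part B uses the following correlation decay estimate of Dobrushin type.

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^n$ be the centered ball of radius $\varrho$. Let $\psi_1,\dots,\psi_k$ be smooth even functions with $\|\nabla^2\psi_j\|_{op}\le\epsilon\le1/8$ on $2\mathcal K$. Fix $a_0\in\mathcal K$, and let $(a_1,\dots,a_k)$ have density on $\mathcal K^k$ proportional to*
$$
\exp\Big\{-\frac12\sum_{j=1}^k\|a_j\|^2+\sum_{j=1}^k\psi_j(a_{j-1}+a_j)\Big\}.
$$
*Then the total variation distance between the laws of $a_k$ and $-a_k$ is at most $\varrho^2(2\epsilon)^k$.*

*Proof.* Define $g_1^\pm(a)=\psi_1(\pm a_0+a)$ and, for $j\ge2$,
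$$
g_j^\pm(a)=\log\int_{\mathcal K}\exp\big\{-\|b\|^2/2+g_{j-1}^\pm(b)+\psi_j(b+a)\big\}\,db .
$$
Let $L_j=\sup_{\mathcal K}\|\nabla g_j^+-\nabla g_j^-\|$. Then $L_1\le2\epsilon\varrho$.

Fix $j\ge2$ and $a\in\mathcal K$. Normalize the two integrands to obtain probability measures $\pi^\pm$. Each is the last marginal of a law on $\mathcal K^{j-1}$ whose negative log density has Hessian at least $(1-4\epsilon)I$. By Fact 2, both are $\frac12$-log-concave.

Their log density ratio is $L_{j-1}$-Lipschitz, so (7) gives $W_2(\pi^+,\pi^-)\le2L_{j-1}$. Since
$$
\nabla g_j^\pm(a)=\mathbb E_{b\sim\pi^\pm}\nabla\psi_j(b+a),
$$
we get $L_j\le2\epsilon L_{j-1}$. Thus $L_k\le\varrho(2\epsilon)^k$.

Evenness gives $g_k^-(a)=g_k^+(-a)$. The log density ratio of $a_k$ and $-a_k$ is therefore $g_k^+-g_k^-$. It vanishes at zero, so it is bounded by $\varrho L_k$ on $\mathcal K$. Total variation distance is at most the supremum of the log density ratio. ∎

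### D. Proof of Part B

If $r=1$, then $\tau^2\le1/s$ and $F(s)\ge s$, so part A suffices. Assume $r\ge2$.

An estimator can discard observations, so we may take $n=\lfloor cs^{1-2/k}/k^2\rfloor$. Put $d=\lfloor s/(3k)\rfloor$. For large $s$,
$$
n/d\le4c\,s^{-2/k}/k. \tag{16}
$$
Both $n$ and $d$ exceed $s^{1/4}$ once $s_0$ is large enough.

**Step 1: The chain.** Fix $w_1,\dots,w_k\in\mathbb R^d$ and write $t_j=\|w_j\|^2$. In each observation, draw independent standard Gaussians $a_0,\dots,a_k,e\in\mathbb R$ and $N_1,\dots,N_k\in\mathbb R^d$. Define
$$
x=a_0,\qquad Z_j=(a_{j-1}+a_j)w_j+N_j .
$$
Let $\beta(w)$ be the coefficient of $x$ in $\mathbb E[a_k\mid x,Z_1,\dots,Z_k]$.

The conditional precision matrix $J$ of $(a_1,\dots,a_k)$ is tridiagonal. Its entries are $J_{jj}=1+t_j+t_{j+1}$ and $J_{j-1,j}=t_j$, with $t_{k+1}=0$. It satisfies $J\succeq I$. Completing the square and taking a cofactor gives
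$$
\beta(w)=-t_1(J^{-1})_{k1}=\frac{(-1)^kt_1\cdots t_k}{\det J}.
$$
Call $w$ *regular* if every $t_j$ lies in $[1/2,2]$. Hadamard's inequality then gives $\det J\le5^k$, so
$$
\tau\le10^{-k}\le|\beta(w)|\le2 .
$$
Let $\bar\beta$ be the value of $\beta$ when all $t_j=1$. The resolvent identity and $J\succeq I$ give, for every $w$,
$$
|\beta(w)-\bar\beta|\le5\max_j|t_j-1|. \tag{17}
$$

For a sign $h\in\{+1,-1\}$, set
$$
y=ha_k-\beta(w)x+e .
$$
The coefficient of $x$ in the regression of $y$ on $(x,Z_1,\dots,Z_k)$ is $(h-1)\beta(w)$. It vanishes for $h=1$. For $h=-1$ and regular $w$, its magnitude is at least $2\tau$.

**Step 2: Membership in the model.** We add a second, independent signal so that all variables carrying the chain satisfy A5.

Put $m=kd\le s/3$, and stack the $Z_j$ into $Z\in\mathbb R^m$. Let $Z'\sim N(0,I_m)$ be independent of everything else. The specified coordinates of $X$ are
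$$
x,\qquad(Z+Z')/\sqrt2,\qquad(Z-Z')/\sqrt2 .
$$
Partition $[m]$ into $r_2=\min\{r-1,m\}$ nonempty groups of size at most $2m/r_2$. The specified coordinates of $Y$ are $y$ and, for each group $G$,
$$
\frac1{2\sqrt{|G|}}\sum_{i\in G}Z_i'+\frac{\sqrt3}2e_G,
$$
where the $e_G$ are independent standard Gaussians.

Suppose $w$ is regular. The variance of $ux+\sum_jz_j^TZ_j$ is at least $\|z\|^2+(u+w_1^Tz_1)^2$ and at most $C(u^2+\|z\|^2)$. Also $\operatorname{Var}(y)\in[2,6]$. Thus A2 holds with an absolute constant.

The chain and the groups are mutually independent systems. Each group gives canonical correlation $1/2$. The chain gives one more, which is at least $|\operatorname{corr}(y,w_k^TZ_k)|\ge1/16$. The rank is $r_2+1\le r$, and both supports have size at most $s$.

The groups give each of the $2m$ mixed coordinates a squared row norm of at least $r_2/(4m)\ge\tau^2/4$. The row of $U$ corresponding to $x$ is zero for $h=1$, and has norm at least $2\tau/\sqrt6$ for $h=-1$. Each nonzero row of $V$ has norm at least $1/\sqrt6$.

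Both signs therefore give laws in $\mathcal P(r,s,\tau/3,C)$, and $D(U)$ determines $h$.

**Step 3: Reduction to Lemma 3.** Draw the $w_j$ independently from $N(0,I_d/d)$, conditioned on regularity. From now on, $a_j\in\mathbb R^n$ and $Z_j\in\mathbb R^{n\times d}$ collect all $n$ observations. We modify each of the two mixtures in three steps.

1. Drop the conditioning on $w$. This costs at most $2ke^{-c'd}$ in total variation, for an absolute $c'>0$.
2. Replace $\beta(w)$ by $\bar\beta$ in $y$. This shifts the Gaussian noise $e$ by $(\beta(w)-\bar\beta)a_0$. By (17), the cost is at most $C\sqrt{nk/d}$.
3. Condition every $a_j$ to have norm at most $2\sqrt n$. This costs at most $(k+1)e^{-n/2}$.

By (16), the total cost is below $1/10$ for small $c$ and large $s_0$.

After these changes, the data are obtained from $(a_0,Z_1,\dots,Z_k,ha_k)$ by a randomization that does not depend on $h$. It remains to show that $a_k$ is nearly symmetric given $(a_0,Z_1,\dots,Z_k)$.

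Given the latent vectors, the columns of $Z_j$ are independent $N(0,I_n+bb^T/d)$, where $b=a_{j-1}+a_j$. Put $t=\|b\|^2/d$ and $E_j=Z_jZ_j^T/d-I_n$. Up to a term free of $b$, the log likelihood is
$$
\psi_j(b)=\frac d2\Big\{\frac t{1+t}-\log(1+t)\Big\}+\frac{b^TE_jb}{2(1+t)} .
$$
This function is even. The expression in braces has derivative $-t/(1+t)^2$ in $t$, so the Hessian of the first term has norm at most $3t$. For $t\le1$, the Hessian of the second term has norm at most $C\|E_j\|_{op}$.

By (5), all $\|E_j\|_{op}\le C\sqrt{n/d}$, except with probability $2ke^{-n}$. On this event, the conditional law of $(a_1,\dots,a_k)$ satisfies Lemma 3 with $\varrho=2\sqrt n$ and $\epsilon=C\sqrt{n/d}$. By (16), the modified mixtures are at total variation distance at most
$$
2ke^{-n}+4n(Cn/d)^{k/2}\le2ke^{-n}+\frac{4n}s(Cc)^{k/2}\le\frac1{10}.
$$
The original mixtures are thus at distance at most $3/10$. Any estimator of $h$, and hence any estimator of $D(U)$, has worst case error probability at least $1/4$. ∎

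## Appendix E. Proof of Theorem 4

We may assume $(2D_n)^Cn\le H(\bar p)$, since otherwise the asserted inequality is trivial. In particular, $n\le p$.

### A. The Prior

Let $\pi=s/(2p)$, and define $r_1$ by (14). Draw independent Bernoulli$(\pi)$ variables $b_i,b_j'$ and independent signs $\epsilon_{ia},\epsilon'_{ja}$, for $i,j\in[p]$ and $a\in[r_1]$. Set
$$
G_{ia}=\frac{b_i\epsilon_{ia}}{\sqrt s},\qquad K_{ja}=\frac{b_j'\epsilon_{ja}'}{\sqrt s},\qquad\Theta=\frac{GK^T}8 .
$$
Condition on the event that $G$ and $K$ each have between $s/4$ and $s$ nonzero rows, and have all singular values in $[1/4,2]$. For small $c_1$, binomial tail bounds and Fact 1 show that this event fails with probability at most $e^{-c_3s}$.

Take identity marginal covariances and cross-covariance $\Theta$. As in Appendix D-B, these laws belong to $\mathcal P(r,s,c\tau,C)$. Moreover, $\|\Theta\|_{op}\le1/2$ and $\chi=b_1$.

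The assumption $1\le D_n\le cs/\log p$, with $c$ small, makes $e^{-c_3s}$ much smaller than $\pi$. Hence $\pi/3\le\operatorname{Var}(\chi)\le2\pi$.

### B. Reduction to Cumulants of $\Theta$

We use the following result.

**Fact 5** ([17, Theorem 2.2]). Suppose we observe $M+N$, where $N$ has independent standard Gaussian entries and is independent of $(M,\chi)$, and all moments are finite. Every polynomial $f$ of degree at most $D_n$ satisfies
$$
\mathbb E(f-\chi)^2\ge\operatorname{Var}(\chi)-\sum_{j=1}^{D_n}\frac1{j!}\sum_{e_1,\dots,e_j}\kappa(\chi,M_{e_1},\dots,M_{e_j})^2,
$$
where $\kappa$ denotes the joint cumulant and the $e_i$ range over entries.

In [17] the target is a function of $M$. Applying that statement to $\mathbb E[\chi\mid M]$ gives the form above.

Let $\mathbf W$ be our $n\times2p$ data matrix. Given the parameters, its rows have covariance at least $I/2$. Hence $\sqrt2\,\mathbf W$ has the form $M+N$. Adding the independent noise $N$ does not change joint cumulants that involve $\chi$. We may therefore compute these cumulants with $\sqrt2\,\mathbf W$ in place of $M$.

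Given the parameters, $\mathbf W$ is centered Gaussian and $\chi$ is constant. By the law of total cumulance [21], cumulants with an odd number of data entries vanish. A cumulant with $2L$ data entries is a sum over their pairings. Each term is the joint cumulant of $\chi$ and the $L$ conditional covariances of the pairs.

A constant covariance makes such a term zero. Thus each pair must consist of an $X$ entry and a $Y$ entry from the same observation. Define
$$
\mathcal S_L=\sum_{i_1,j_1,\dots,i_L,j_L}\kappa(\chi,\Theta_{i_1j_1},\dots,\Theta_{i_Lj_L})^2 .
$$
The array associated with one pairing has squared norm $(2n)^L\mathcal S_L$. There are $(2L-1)!!$ pairings, and $\{(2L-1)!!\}^2\le(2L)!$. The triangle inequality, with the factor $4^L$ from rescaling, gives
$$
\mathbb E(f-\chi)^2\ge\operatorname{Var}(\chi)-\sum_{1\le L\le D_n/2}(8n)^L\mathcal S_L. \tag{18}
$$

### C. Counting Colored Graphs

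Let $\mathcal S_L^0$ denote $\mathcal S_L$ computed before conditioning, with $\chi=b_1$.

**Lemma 4.** $\mathcal S_L^0\le\pi^2\{(2L)^C/H(\bar p)\}^L$.

*Proof.* View $(i_1,j_1),\dots,(i_L,j_L)$ as a bipartite multigraph with $L$ edges and $v$ vertices. By independence, its cumulant vanishes unless the graph is connected and contains the left vertex $1$.

Expand each factor as
$$
\Theta_{ij}=\frac1{8s}\sum_{a\le r_1}b_ib_j'\epsilon_{ia}\epsilon_{ja}' .
$$
Multilinearity gives a sum over colorings of the edges by $[r_1]$. A coloring contributes only if every vertex has even degree in every color. Otherwise, reversing one sign variable reverses the cumulant without changing the joint law.

Suppose a contributing coloring uses $u$ colors. Each color contains a cycle, where two parallel edges count as a cycle. These cycles are edge-disjoint and have at least two edges each. Deleting one edge from each leaves the graph connected. Therefore
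$$
u\le u_v:=\min\{L/2,\ L-v+1\}.
$$
There are at most $L^Lr_1^{u_v}$ contributing colorings.

For each coloring, expand the cumulant as a sum over partitions of products of moments. Each vertex contributes a factor $\pi$ to at least one moment. The number of partitions and their coefficients are bounded by $(2L)^{CL}$. Hence
$$
|\kappa(\chi,\Theta_{i_1j_1},\dots,\Theta_{i_Lj_L})|\le(2L)^{CL}s^{-L}\pi^vr_1^{u_v}.
$$

At most $(2L)^{CL}p^{v-1}$ ordered edge lists have $v$ vertices and contain the left vertex $1$. Put $\omega=s^2/\bar p=\max\{1,s^2/p\}$, so that $p\pi^2\le\omega$. Since $v-1\le L-u_v$,
$$
\mathcal S_L^0\le\pi^2(2L)^{CL}s^{-2L}\max_{0\le u\le L/2}\omega^{L-u}r_1^{2u}
=\pi^2(2L)^{CL}\max\Big\{\frac1{\bar p},\frac{r_1}{s\sqrt{\bar p}}\Big\}^L .
$$
Finally, $r_1\le1+s\tau^2$ and $s\sqrt{\bar p}\ge\bar p$. The last maximum is therefore at most $2/H(\bar p)$. ∎

### D. Completion of the Proof

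The variables $\chi$ and $\Theta_{ij}$ are bounded by one. Conditioning changes each of their mixed moments by at most $2e^{-c_3s}$. It thus changes each cumulant in $\mathcal S_L$ by at most $(2L)^{CL}e^{-c_3s}$, and
$$
\mathcal S_L\le2\mathcal S_L^0+p^{2L}(2L)^{CL}e^{-2c_3s}.
$$
Take the exponent $C$ in the theorem sufficiently large. Lemma 4 then bounds the main terms in (18) by a convergent geometric series, and the whole sum is at most
$$
\pi^2\,\frac{(2D_n)^{C'}n}{H(\bar p)}+p^{C'D_n}e^{-2c_3s}
$$
for an absolute $C'$. Since $D_n\le cs/\log p$, the second term is at most $\pi/(3p)$. The theorem follows from $\operatorname{Var}(\chi)\ge\pi/3$ and Fact 4. ∎

## Appendix F. Proof of Proposition 1

**Part A.** Use the prior of Appendix D-B with $S$ fixed. Every parameter in its support satisfies
$$
KL(P_\Theta\mid P_0)=-\frac n2\log\det(I-\Theta\Theta^T)\le nr_1 .
$$
Thus the mutual information between $G$ and the data, given $K$, is at most $nr_1$.

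By (15), the posterior of $G$ given the data and $K$ has expected divergence from $\mu$ at most $nr_1+m/100+\log2$. The measure $\mu$ is centered, so (7) gives
$$
\mathbb E\big\|\mathbb E[G\mid\text{data},K]\big\|_F^2\le C(nr_1/s+1).
$$
Since $\|K\|_{op}\le2$, Jensen's inequality gives the same bound for $\mathbb E\|\mathbb E[\Theta\mid\text{data}]\|_F^2$.

On the other hand, $\|\Theta\|_F^2\ge cr_1$. The Bayes risk is therefore at least
$$
(1-Cn/s-C/r_1)\,\mathbb E\|\Theta\|_F^2 .
$$
Since $r_1\ge c_1s\tau^2$, the claimed inequality holds for some parameter in the support of the prior.

**Part B.** Let $T=\langle\widehat\Sigma_{xy},\widehat\Sigma_{xy}'\rangle$, computed from two halves of the sample. Its mean is $\|\Sigma_{xy}\|_F^2$. By (4), the covariance operator of each estimate has norm at most $C_B/n$. Hence
$$
\operatorname{Var}(T)\le C_B\big(\|\Sigma_{xy}\|_F^2/n+p^2/n^2\big).
$$
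If $|D(U)|\ge s/4$, then $\|\Sigma_{xy}\|_F^2\ge B^{-4}\|\Theta\|_F^2\ge s\tau_0^2/(4B^4)$. Reject independence when $T$ exceeds half of this last quantity. Chebyshev's inequality bounds both errors by $1/10$ when $n\ge C_Bp/(s\tau^2)$. ∎
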